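# Universal Exploration for Carleman-based Reinforcement Learning of Strongly Accessible Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) in the Carleman space regresses on all monomials of the state up to degree $N$, using data from one trajectory. We ask how fast this regression must degenerate as $N$ grows. Take a random Fourier series with amplitudes proportional to $\exp(-j^{1/s})$, where $s$ exceeds the plant order $n$. We prove that almost every realization works simultaneously for all analytic input-affine plants of order $n$ that satisfy the strong accessibility rank condition at the initial state. On any time interval and at any amplitude, the smallest singular value of the Carleman data matrix is at least $e^{-CN}$ for every $N$, where $C$ depends on the plant and the experiment. This order is optimal, and $O(N^\sigma)$ samples suffice for any $\sigma>n$. If the input matrix is known and the linearization is stabilizable, one such experiment yields the optimal feedback near the equilibrium, with an error that is geometric in $N$ and Hölder in the measurement error. Both conclusions fail for inputs that are piecewise Gevrey of index below $n$. For $n\ge2$ these include all finite sums of sinusoids and all pulse trains. The borderline index $n$ is not treated.

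## 1 INTRODUCTION

Policy iteration can learn an optimal controller from state and input records, provided that the records are persistently exciting [2,3]. Kar, Bai and Chakrabortty [1] applied this idea to analytic nonlinear plants. They lift the state to its monomials of degree at most $N$, add an exploration signal to the input, and solve a regression at each iteration. The attraction of the method is that $N$ is free, and that the Taylor series of the optimal feedback converges geometrically near the equilibrium [4,5,6].

Whether the data can support a large $N$ is left open in [1]. A trajectory of finite duration is a curve, while the regression has about $N^n/n!$ unknowns. Full rank is not enough, because the exponentially small truncation error is divided by the smallest singular value of the data matrix.

The excitation results that we know do not control this quantity as $N\to\infty$. For controllable linear plants, the lemma of Willems et al. [7] gives a condition on the input alone. For analytic plants, generic smooth inputs distinguish all distinguishable states [8], and give controllable linearizations under strong accessibility [9,10]. These statements are qualitative. Musavi et al. [11] prove quantitative excitation by random inputs for a fixed finite set of analytic features. The closest work is that of Boullé et al. [12]. They show that if one input identifies the coefficients of an analytic model, then almost every random input does, and they name stability under noise as a next step.

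In complex analysis, Hölder-stable continuation from a set corresponds to the set being non-pluripolar. Diederich and Fornæss constructed a smooth curve of this kind [13]. Coman, Levenberg and Poletsky proved that graphs over the circle in $\mathbb C^n$ of Gevrey index below $n$ are pluripolar [14]. In control the curve cannot be designed directly, since it is produced by an unknown plant that may have a single input.

In this paper we show that one input nevertheless serves all plants of a given order under a rank condition. The main contributions are as follows.

1. We prove that a random Fourier series with slowly decaying amplitudes gives the optimal excitation level $e^{-\Theta(N)}$. The exceptional null set is the same for all analytic input-affine plants of order $n$ that satisfy the strong accessibility rank condition (Theorem 5).
2. We prove that two learning schemes, one indirect and one model-free, recover the locally optimal feedback from one such experiment, geometrically in $N$ and with Hölder stability. Both assume a known input matrix and a stabilizable linearization. The model-free scheme also needs a good quadratic initial guess and a small trajectory (Theorems 9 and 10).
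3. We prove that no method is Hölder stable when the input is piecewise Gevrey of index below $n$ (Theorem 11). Under Gaussian measurement noise, this separates polynomial from superpolynomial sample complexity (Corollary 12).

The main proof combines a union bound over all analytic plants with a descent through scales. Each step of the descent takes an approximate fractional power of a holomorphic function, a device that we borrow from Demailly's regularization [15].

Section 2 formulates the problem. Section 3 proves the excitation theorem, and Section 4 applies it to learning. Section 5 gives the negative results. Section 6 revisits the examples of [1], and Section 7 concludes.

## 2 Problem Formulation

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ and $g=[g_1\cdots g_m]$ are real analytic on an open set. Let $\mathcal B$ be the smallest set of vector fields that contains the $g_i$ and is closed under $X\mapsto[f,X]$ and $X\mapsto[g_i,X]$. Here $[X,Y]=DY\,X-DX\,Y$.

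We say that the *rank condition* holds at $x_0$ if the values of $\mathcal B$ at $x_0$ span $\mathbb R^n$. This is the usual strong accessibility condition. It holds near any equilibrium whose linearization is controllable.

Let $\psi_N(x)$ list the distinct monomials of degrees $1,\dots,N$. For a trajectory on $[0,T]$, sampled at $t_i=iT/M$, define the *excitation level*
$$\lambda_{N,M}=\min_{|v|=1}\Big(\frac1M\sum_{i=1}^M|v^T\psi_N(x(t_i))|^2\Big)^{1/2}. \tag{2}$$

Two limits apply to every experiment. First, $\lambda_{N,M}=0$ unless $M\ge\binom{N+n}{n}-1$. Second, $\lambda_{N,M}\le Ce^{-cN}$. To see this, suppose $|x_1(t)|\le R$ and let $\mathsf T_k$ be the Chebyshev polynomial. Then $x_1\mathsf T_{N-1}(x_1/R)$ is bounded by $R$ on the data. Its value at $x_1=\sqrt{-1}$, and hence its coefficient vector, grows exponentially.

We study the exploration signal
$$u(t)=u_0(t)+\sum_{j\ge1}a_j(\xi_j\cos jt+\xi_j'\sin jt). \tag{3}$$
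Here $u_0$ is a fixed smooth signal, and the $\xi_j,\xi_j'$ are independent and uniform on $[-1,1]^m$. The amplitudes satisfy
$$a_j\ge a\,e^{-j^{1/s}}\ \text{ for some }a>0,\ s>n,\qquad \sum_j j^ka_j<\infty\ \text{ for all }k. \tag{4}$$
Every derivative of $u$ then has a deterministic bound on compact intervals.

We write $\mathbb B_r(z)$ for open Euclidean balls in $\mathbb C^n$ and $B_r(z)$ for real balls, omitting the center when it is $0$. Constants $C,c>0$ may change from line to line. We use four classical facts.

**(F1) Entropy** [17]. Let $r<R$ and $L\ge1$. A uniformly bounded family of holomorphic functions on $\mathbb B_R$ contains an $e^{-L}$-net, for the supremum norm on $\mathbb B_r$, with at most $\exp(CL^{n+1})$ elements.

**(F2) Remez inequality.** If $\Pi$ is a polynomial of degree at most $\nu$, $z$ is real and $E\subset B_\rho(z)$ has positive measure, then
$$\sup_{\mathbb B_{3\rho}(z)}|\Pi|\le (C\rho^n/|E|)^\nu\sup_E|\Pi|,\qquad C=C(n).$$
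This is the inequality of [18], followed by the Bernstein–Walsh bound from the real to the complex ball.

**(F3) Ohsawa–Takegoshi extension from a point** [16]. If $R\le5$, $\varphi$ is plurisubharmonic on $\mathbb B_R$ and $\varphi(z_0)>-\infty$, there is a holomorphic $H$ on $\mathbb B_R$ with
$$H(z_0)=e^{\varphi(z_0)},\qquad \int_{\mathbb B_R}|H|^2e^{-2\varphi}\le C(n).$$

**(F4) Three circles.** For holomorphic $h$, the function $\log\sup_{\mathbb B_r(z)}|h|$ is convex in $\log r$.

## 3 Excitation in the Carleman Space

### 3.1 Steering with finitely many harmonics

We first show that $F$ harmonics can steer a linearized output independently at almost $F$ instants. Trigonometric polynomials carry the Euclidean norm of their coefficients.

**Lemma 1.** *Let $I=[t_-,t_+]$ have length at most one, let $0<\gamma<1$, and let $K:I\times I\to\mathbb R^{d\times m}$ be smooth. Suppose that $|\partial_\tau^jK(t,\tau)|\le\Lambda$ for $j\le r+1$, and that*
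$$\mathcal M(t)=[K,\ \partial_\tau K,\ \dots,\ \partial_\tau^rK](t,t)$$
*has a right inverse of norm at most $\Lambda$ for every $t\in I$. Let $t_-=\tau_0<\tau_1<\dots<\tau_q\le t_+$ have gaps at least $F^{-\gamma}$. For large integers $F$, the map*
$$w\mapsto\Big(\int_{t_-}^{\tau_i}K(\tau_i,\tau)w(\tau)\,d\tau\Big)_{i=1}^q ,$$
*defined on real trigonometric polynomials of degree at most $F$ and mean zero, has a right inverse of norm at most $F^C$. The constant $C$ and the threshold for $F$ depend only on $\Lambda,r,\gamma,d,m$.*

*Proof.* Take a real Schwartz function that equals $1$ at $0$ and has Fourier transform supported in $[-1,1]$. Multiplying it by polynomials gives functions $\phi_0,\dots,\phi_r$ with the same spectral support and $\phi_j^{(k)}(0)=\delta_{jk}$ for $j,k\le r$. By Poisson summation,
$$\chi_j(t)=F^{-j}\sum_{l\in\mathbb Z}\phi_j(F(t+2\pi l))$$
is a trigonometric polynomial of degree at most $F$. Its $L^1$ norm over a period is $O(1/F)$. For $j,k\le r$, rapid decay gives
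$$\chi_j^{(k)}(0)=\delta_{jk}+O(F^{-2}),\qquad \chi_j^{(k)}(t)=O(F^{-2})\quad\text{for }F^{-\gamma}\le|t|\le1.$$

Let $b_1,\dots,b_q\in\mathbb R^d$ be targets with $|b_i|\le1$. Choose $v_{ij}\in\mathbb R^m$, linear in $b_i$, with $|v_{ij}|\le\Lambda$ and
$$\sum_{j=0}^r(-1)^j\partial_\tau^jK(\tau_i,\tau_i)v_{ij}=b_i .$$
Put $W(t)=\sum_{i,j}v_{ij}\chi_{r-j}(t-\tau_i)$ and $w=W^{(r+1)}$. Integration by parts gives
$$\int_{t_-}^{\tau_i}Kw\,d\tau=\sum_{j=0}^r(-1)^j\big[\partial_\tau^jK\,W^{(r-j)}\big]_{t_-}^{\tau_i}+(-1)^{r+1}\int_{t_-}^{\tau_i}\partial_\tau^{r+1}K\,W\,d\tau .$$
The boundary terms equal $b_i+O(qF^{-2})$, and the last integral is $O(q/F)$. Since $q\le F^\gamma$, the linear map $b\mapsto w$ is a right inverse up to an error $o(1)$ in the maximum norm. Its norm is polynomial in $F$. A Neumann series removes the error. ∎

### 3.2 Rare visits to thin sets

Adjoin to (1) the equation $\dot p=-(Df+\sum_i u_iDg_i)^Tp$. Write the resulting system for $y=(x,p)$ as $\dot y=G_0(y)+\sum_iu_iG_i(y)$. We need two kinds of output $O(y)\in\mathbb R^d$:
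$$O(y)=x\quad(d=n),\qquad\text{or}\qquad O(y)=p^TX(x)\quad(d=1).$$
In the second case $X$ is a fixed formal bracket from $\mathcal B$, evaluated on the plant at hand.

Let $\Phi(t,\tau)$ be the transition matrix of the linearized $y$-system. The derivative of the output with respect to the input has the kernel
$$K(t,\tau)=DO(y(t))\,\Phi(t,\tau)\,[G_1\cdots G_m](y(\tau)).$$

Fix an output, an interval $I$ of length at most one, and integers $r\ge0$, $\Lambda\ge1$. A *configuration* $\pi=(f,g,y(t_-))$ consists of a real plant that is holomorphic and bounded by $\Lambda$ on $\mathbb B_5$, and an initial state of norm at most $\Lambda$. We call $(\pi,u)$ *regular* if, for all $t\in I$, we have $x(t)\in B_1$ and $\mathcal M(t)$ has a right inverse of norm at most $\Lambda$.

Regularity is only a normalization. Suppose that, along a trajectory of any analytic plant, $\mathcal M(t_*)$ has rank $d$ at an interior time $t_*$. Translate $x(t_*)$ to the origin and dilate the state space. The pair then becomes regular on a short interval around $t_*$ with rational endpoints, for some integer $\Lambda$.

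Fix $\sigma\in(n,s)$ and put $\eta=\min\{\frac14,\frac{\sigma-n}{2n+6}\}$. The *level* $\ell$ runs through the powers of two, and we set
$$\rho=e^{-\ell},\qquad \zeta=\exp(-\ell^{1+2\eta}).$$
A set $S\subset\mathbb R^d$ is *$\ell$-thin* if its open $\zeta$-neighborhood $S^+$ satisfies
$$|S^+\cap B_\rho(z)|\le\rho^d\exp(-\ell^{1-2\eta})\qquad\text{for all }z\in\mathbb R^d. \tag{5}$$

**Lemma 2.** *For each large $\ell$, let $\mathcal S_\ell$ be a deterministic family of at most $\exp(\ell^{(1+2\eta)(n+1)})$ sets, each $\ell$-thin. Almost surely, the following holds for all large $\ell$. For every $\pi$ such that $(\pi,u)$ is regular, every $S\in\mathcal S_\ell$, and every uniform grid of step at most $\ell^{-\sigma}$, the proportion of grid points $t\in I$ with $O(y(t))\in S$ is at most $C\ell^{-\eta}$. The constant $C$ depends only on $I$.*

*Proof.* Put $q=\lceil\ell^{\sigma-\eta}\rceil$. Call level $\ell$ *bad* if, for some regular $(\pi,u)$ and some $S\in\mathcal S_\ell$, the output lies in $S$ at $q$ times with the following two properties. They belong to one arithmetic progression with step in $[\ell^{-\sigma},2\ell^{-\sigma}]$, and they lie in $I$ at distance at least $\ell^{-\sigma}$ from its endpoints. We bound the probability of this event.

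*Step 1: rounding.* Round $\pi$ to a point $\pi'$ of a $\zeta^2$-net of configurations, using the supremum norm on $\mathbb B_3$ for the plant. Round the first time and the step of the progression to precision $\zeta^2$. Let $\tau_1,\dots,\tau_q$ be the resulting times.

By the Cauchy and Grönwall inequalities, the outputs move by at most $C\ell^\sigma\zeta^2<\zeta$. So the output of $(\pi',u)$ lies in $S^+$ at every $\tau_i$. By (F1), the number of possible choices of $(\pi',S,\tau_1,\dots,\tau_q)$ is at most
$$\exp\big(C\ell^{(1+2\eta)(n+1)}\big)\,(2\ell^\sigma)^q. \tag{6}$$

*Step 2: conditioning.* Let $F=\lfloor(\ell/2)^s\rfloor$ and fix $\gamma\in(\sigma/s,1)$. For large $\ell$, the times $\tau_i$ satisfy the gap condition of Lemma 1. Also $a_j\ge ae^{-\ell/2}\ge\rho$ for $j\le F$.

Split the range of each of the $2mF$ scalar Fourier coefficients with $j\le F$ into equal cells of length between $\rho$ and $2\rho$. Condition on the cells that occur and on all coefficients with $j>F$. Then $u=\bar u+w$, where $\bar u$ uses the midpoints of the cells. The coefficient vector of $w$ is uniform on a box centered at $0$, and $\|w\|_{C^{r+1}}\le F^C\rho$, which tends to zero.

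The trajectory and $\mathcal M$ depend on the configuration and on the input in $C^{r+1}$ with uniform Lipschitz constants. Hence, if $(\pi,u)$ is regular and $\ell$ is large, the state of $(\pi',\bar u)$ stays in $B_{3/2}$, and its matrix $\mathcal M(t)$ has a right inverse of norm at most $2\Lambda$. These two properties are decided by the conditioning. We need only consider choices in (6) for which they hold.

*Step 3: the probability for one choice.* Let $Y(w)\in\mathbb R^{dq}$ collect the outputs of $(\pi',\bar u+w)$ at the $\tau_i$. The first and second derivatives of $Y$ are bounded by $F^C$ on the box. The derivatives of the kernel of $(\pi',\bar u)$ have deterministic bounds, so Lemma 1 gives a right inverse of $DY(0)$ of norm at most $F^C$.

Choose $dq$ columns of $DY(0)$ with the largest absolute determinant, and call this square matrix $Y_0$. By Cramer's rule, the entries of $Y_0^{-1}DY(0)$ are bounded by one. Multiplying by the right inverse shows that $\|Y_0^{-1}\|\le F^C$.

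Freeze the other coordinates of $w$. On the remaining box, the derivative of $Y$ differs from $Y_0$ by at most $F^C\rho$, which is smaller than any fixed power of $1/F$. Thus $|Y(w)-Y(w')|\ge F^{-C}|w-w'|$ there. The conditional law of $Y$ therefore has density at most $(F^C/\rho)^{dq}$.

Each output stays within $F^C\rho$ of its value at $w=0$. By (5), the part of $S^+$ in such a ball has volume at most $F^C\rho^d\exp(-\ell^{1-2\eta})$. So the conditional probability that all $q$ outputs lie in $S^+$ is at most
$$\big(F^C\exp(-\ell^{1-2\eta})\big)^q. \tag{7}$$

*Step 4: the union bound.* The product of (6) and (7) is at most
$$\exp\big(C\ell^{(1+2\eta)(n+1)}-\tfrac12\ell^{\sigma+1-3\eta}\big).$$
This is summable in $\ell$, because $(2n+5)\eta<\sigma-n$. It is the only point where $s>n$ is needed. By the Borel–Cantelli lemma, almost surely only finitely many levels are bad.

Finally, a grid of step $\Delta\le\ell^{-\sigma}$ splits into $\lceil\ell^{-\sigma}/\Delta\rceil$ progressions with step in $[\ell^{-\sigma},2\ell^{-\sigma}]$. If $\ell$ is not bad, each contains at most $q+4$ visits to $S$. The interval $I$ contains at least $|I|/(2\Delta)$ grid points, and the claim follows. ∎

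### 3.3 Two consequences

We apply Lemma 2 with rational $I$ and $\sigma$, integer $r$ and $\Lambda$, and all formal brackets. These are countably many applications, so one null set covers them all.

The first consequence is that (3) is a universal nonsingular input in the sense of [9]. The induction on brackets is the familiar one from probabilistic proofs of Hörmander's theorem.

**Lemma 3.** *Almost surely, the following holds for every analytic plant of order $n$ and every trajectory on $[0,T]$ that is driven by (3) and satisfies the rank condition at $x(0)$. There are $t_*\in(0,T)$ and $r$ such that the matrix $\mathcal M(t_*)$ of the output $O=x$ has rank $n$.*

*Proof.* For any adjoint solution $p$, put $z_X(t)=p(t)^TX(x(t))$. Then
$$\dot z_X=z_{[f,X]}+\sum_iu_i\,z_{[g_i,X]}, \tag{8}$$
and the kernel of the output $z_X$ satisfies $K(t,t)=(z_{[g_i,X]}(t))_{i\le m}$.

Suppose that $z_X\equiv0$ on an open interval. If some $z_{[g_i,X]}$ were nonzero at a point of it, we would obtain a regular pair with $r=0$ on a subinterval. This contradicts Lemma 2 for $S=\{0\}$, which is $\ell$-thin for large $\ell$. Hence every $z_{[g_i,X]}$ vanishes on the interval, and by (8) so does $z_{[f,X]}$. By induction, if all $z_{g_i}$ vanish on an open interval, then so does $z_X$ for every $X\in\mathcal B$.

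Shrink $T$ so that the rank condition holds along the whole trajectory. Let $\Phi_x$ be a fundamental matrix of the linearization of (1), and put $\Gamma(t)=\Phi_x(t)^{-1}g(x(t))$. The kernel for $O=x$ is $\Phi_x(t)\Gamma(\tau)$. Let $\mathcal V(t)$ be the span of the columns of $\Gamma^{(j)}(t)$, $j\ge0$.

Suppose that $\dim\mathcal V(t)<n$ throughout $(0,T)$. Near a time where this dimension is largest, a fixed selection of those columns is a basis of $\mathcal V(t)$. The derivatives of the basis lie in $\mathcal V(t)$, so $\mathcal V$ is constant there. Take $p_0\ne0$ orthogonal to it, and put $p=\Phi_x^{-T}p_0$. Then all $z_{g_i}$ vanish on an interval, and hence so do all $z_X$. This contradicts the rank condition. ∎

The second consequence says that a holomorphic function that is very small at a sampled state is usually small on a complex ball around it. Put $L_\ell=\ell^{1+\eta}$.

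**Lemma 4.** *Almost surely, the following holds for all large $\ell$, all regular pairs with output $O=x$, and all uniform grids of step at most $\ell^{-\sigma}$. If $h$ is holomorphic on $\mathbb B_4$ and $|h|\le1$, then the implication*
$$|h(x(t))|\le e^{-L_\ell}\quad\Longrightarrow\quad\sup_{\mathbb B_\rho(x(t))}|h|\le e^{\ell-L_\ell} \tag{9}$$
*fails for at most a proportion $C\ell^{-\eta}$ of the grid points in $I$.*

*Proof.* Write $L=L_\ell$. By (F1), these functions have an $e^{-L}$-net on $\mathbb B_3$ whose size is allowed by Lemma 2. For $h$ in the net, let
$$S_h=\Big\{x\in B_1:\ |h(x)|\le2e^{-L},\ \ \sup_{\mathbb B_\rho(x)}|h|\ge\tfrac12e^{\ell-L}\Big\}.$$
All failures of (9) for a given function are visits to one $S_h$. So it suffices to show that $S_h$ is $\ell$-thin for large $\ell$.

Suppose that $E=S_h^+\cap B_\rho(z)$ is nonempty. Let $\Pi$ be the Taylor polynomial of $h$ at $z$ of degree $\nu=\lceil2\ell^\eta\rceil$. Since $|h|\le1$ on $\mathbb B_2(z)$, we have
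$$|h-\Pi|\le\sum_{k>\nu}(3\rho/2)^k\le e^{-L}\qquad\text{on }\mathbb B_{3\rho}(z).$$
Hence $\sup_{\mathbb B_{3\rho}(z)}|\Pi|\ge\frac14e^{\ell-L}$. On the other hand, $|\Pi|\le3e^{-L}+C\zeta\le4e^{-L}$ on $E$. Now (F2) gives $|E|\le C\rho^ne^{-\ell/\nu}$, which implies (5). ∎

### 3.4 Main result

**Theorem 5.** *Let $u$ be given by (3) and (4). With probability one, the following holds simultaneously for every analytic plant (1) of order $n$, every $T>0$, and every trajectory on $[0,T]$ that is driven by $u$ and satisfies the rank condition at $x(0)$.*

*(a) For every $\sigma>n$ there is $C$ such that*
$$\lambda_{N,M}\ge e^{-CN}\qquad\text{for all }N\ge1\text{ and }M\ge CN^\sigma .$$

*(b) Let $\mathcal U\subset\mathbb C^n$ be a connected open set containing the trajectory, and let $\mathcal K\subset\mathcal U$ be compact. There is $\theta>0$ such that every holomorphic $h$ with $|h|\le1$ on $\mathcal U$ satisfies*
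$$\sup_{\mathcal K}|h|\le e\,\Big(\max_{0\le t\le T}|h(x(t))|\Big)^\theta. \tag{10}$$

*The constants may depend on the plant, the trajectory and the realization.*

*Proof.* We may take $\sigma$ rational and below $s$. We prove the following claim. There is $C$ such that, whenever $N\ge1$ is real and
$$\sup_{\mathcal U}|h|\le1,\qquad \sup_{\mathcal K}|h|\ge e^{-N},\qquad M\ge CN^\sigma,$$
we have
$$\#\{i:\ |h(x(t_i))|\ge e^{-CN}\}\ge M/C. \tag{11}$$

By Lemma 3, after an affine change of coordinates the trajectory is regular on an interval $I\subset(0,T)$, and $\mathbb B_5\subset\mathcal U$. Applying (F4) along chains of balls gives $\sup_{\mathbb B_1}|h|\ge(\sup_{\mathcal K}|h|)^C$. After multiplying $N$ by a constant, we may therefore assume that $|h(z_0)|\ge e^{-N}$ at some $z_0$ with $|z_0|\le1$.

Fix a large level $\ell_0$, independent of $h$, $N$ and $M$. We require that Lemma 4 hold for all $\ell\ge\ell_0$, and that its exceptional proportions at these levels sum to less than $\frac12$. One more requirement appears below.

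Let $\ell_1$ be the least level with $L_{\ell_1}\ge NL_{\ell_0}$. Then
$$\ell_1\le2\ell_0N,\qquad L_{\ell_1}\le4NL_{\ell_0}.$$
If $M\ge T(2\ell_0N)^\sigma$, Lemma 4 applies to the sampling grid at every level from $\ell_0$ to $\ell_1$.

Suppose, for a contradiction, that $|h(x(t))|\le e^{-L_{\ell_1}}$ for at least half of the grid points in $I$. Call these times *retained*. We descend from $\ell_1$ to $\ell_0$, starting with $h_{\ell_1}=h$. At level $\ell$ we have a function $h_\ell$ with the following properties:

- it is holomorphic and bounded by one on $\mathbb B_{R_\ell}$, where $R_{\ell_1}=5$ and $R_{\ell/2}=R_\ell-1/\ell>4$;
- $N_\ell:=-\log|h_\ell(z_0)|$ is finite;
- $|h_\ell(x(t))|\le e^{-L_\ell}$ at all retained times.

To pass from $\ell$ to $\ell/2$, discard the times at which (9) fails for $h_\ell$. Put
$$\beta_\ell=\frac{L_{\ell/2}+n\ell}{L_\ell-\ell},$$
and apply (F3) with $\varphi=\beta_\ell\log|h_\ell|$. We obtain $H$ with $H(z_0)=e^{-\beta_\ell N_\ell}$. The mean value inequality for $|H|^2$ gives
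$$|H(z)|\le C_1b^{-n}\sup_{\mathbb B_b(z)}|h_\ell|^{\beta_\ell}\qquad\text{whenever }\mathbb B_b(z)\subset\mathbb B_{R_\ell}, \tag{12}$$
where $C_1\ge1$ depends only on $n$.

Define $h_{\ell/2}=H/(C_1\ell^n)$. Taking $b=1/\ell$ in (12) shows that $|h_{\ell/2}|\le1$ on $\mathbb B_{R_{\ell/2}}$. Taking $b=e^{-\ell}$ and using (9) gives, at the retained times,
$$|h_{\ell/2}(x(t))|\le e^{n\ell-\beta_\ell(L_\ell-\ell)}=e^{-L_{\ell/2}} .$$
This completes the step.

The values at $z_0$ satisfy $N_{\ell/2}=\beta_\ell N_\ell+\log(C_1\ell^n)$. Hence
$$\frac{N_{\ell/2}}{L_{\ell/2}}\le(1+C\ell^{-\eta})\frac{N_\ell}{L_\ell}+\frac{C\log\ell}{L_\ell}.$$
The levels are powers of two, so the product of the factors $1+C\ell^{-\eta}$ is bounded. Since $N_{\ell_1}/L_{\ell_1}\le1/L_{\ell_0}$, summation gives
$$N_{\ell_0}\le C\log\ell_0, \tag{13}$$
with $C$ depending only on $n$ and $\eta$.

Discard once more the times at which (9) fails for $h_{\ell_0}$. Fewer than half of the grid points in $I$ have been discarded in total, so some retained time $t$ remains. Apply (F4) at $x(t)$ with radii $e^{-\ell_0}$, $2$ and $3$. Since $|z_0-x(t)|<2$, (9) gives
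$$N_{\ell_0}\ge\frac{\log(3/2)}{\ell_0+\log3}\,(L_{\ell_0}-\ell_0)\ge c\,\ell_0^\eta .$$
This contradicts (13) if $\ell_0$ was chosen large enough. So $|h(x(t))|>\exp(-4L_{\ell_0}N)$ at more than half of the grid points in $I$, which proves (11).

For (b), take $N=1-\log\sup_{\mathcal K}|h|$ in (11). For (a), let $\mathcal K$ be the closed unit polydisc and $\mathcal U$ a large ball. If $|v|=1$, Parseval's identity gives $\sup_{\mathcal K}|v^T\psi_N|\ge1$, while $|v^T\psi_N|\le e^{C_2N}$ on $\mathcal U$ for some $C_2\ge1$. Apply (11) to $e^{-C_2N}v^T\psi_N$, with $C_2N$ in place of $N$. ∎

The null set does not depend on the plant. The theorem therefore also applies when (3) is added to an analytic feedback, even one chosen after the realization is known. With $a_j=a\exp(-\log^2j)$, one realization serves all orders $n$ at once.

The rank condition cannot be dropped. If it fails at a point where $f$ vanishes, the Hermann–Nagano theorem confines every short trajectory from that point to a proper analytic submanifold, and (10) fails.

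## 4 RL Control with $N^{th}$ Order Truncation

We now minimize
$$J=\int_0^\infty(x^TQx+u^Tu)\,dt,\qquad Q>0.$$
A general positive definite input weight reduces to this one by a change of input.

Let $\mathcal F$ be the class of real vector fields that vanish at $0$ and are holomorphic and bounded by $\Lambda$ on $\mathbb B_{4R}$. We use two sets of assumptions.

**(A1)** The unknown drift $f$ belongs to $\mathcal F$. The matrix $g$ is holomorphic and bounded on $\mathbb B_{4R}$, and $g$, $R$ and $\Lambda$ are known. The pair $(Df(0),g(0))$ is stabilizable. The trajectory stays in $B_R$.

**(A2)** The input is (3), with $u_0$ analytic, $a_j=ae^{-j^{1/s}}$ and $s>n$. The realization satisfies Theorem 5, and the rank condition holds at $x(0)$.

The learner knows $u$ and a measurable record $\hat x$ with $\sup_t|\hat x(t)-x(t)|\le\delta$.

### 4.1 Integral data

A function $H$ on a closed interval is *Gevrey of index $\kappa\ge1$* if $|H^{(k)}|\le A^{k+1}k!^\kappa$ for some $A$ and all $k\ge0$. The signal in (A2) has index $s$.

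The response of an analytic plant to a Gevrey input is Gevrey of the same index [19]. So is $h(x(t))$ for holomorphic $h$. By Cauchy's estimates, the constant $A$ is uniform over all $h$ bounded by one on a fixed complex neighborhood of the trajectory.

**Lemma 6.** *Let $H$ be Gevrey of index $\kappa$, with constant $A$, on an interval of length at most $T$. Suppose $|H|\le\delta$ at $M+1$ equally spaced points that include the endpoints. Then*
$$\sup|H|\le C\big(\delta^{1/2}+\exp(-cM^{1/\kappa})\big),$$
*where $C$ and $c$ depend only on $A$, $T$ and $\kappa$.*

*Proof.* Enlarge $A$ so that $2AT\ge1$. Interpolate at $k\ge2$ consecutive nodes whose hull contains $t$. The Lebesgue constant is at most $2^k$, so
$$|H(t)|\le2^k\delta+A(ATk^\kappa/M)^k .$$
Take $k$ to be the integer part of $\min\{(M/2AT)^{1/\kappa},\frac12\log_2(1/\delta)\}$. If this is below $2$, the claim follows from $|H|\le A$. ∎

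**Lemma 7.** *Assume (A2), and let $\mathcal U,\mathcal K,h$ be as in Theorem 5(b). There are $C$ and $\theta\in(0,1]$, independent of $h$ and $M$, such that*
$$\sup_{\mathcal K}|h|\le C\Big(\max_{i\le M}\Big|\int_0^{t_i}h(x(t))\,dt\Big|+\exp(-M^{1/s})\Big)^\theta. \tag{14}$$

*Proof.* Apply Lemma 6 to $H(t)=\int_0^th(x(\tau))\,d\tau$. Both $H$ and $H''$ are uniformly bounded, so Landau's inequality gives $\sup|H'|\le C(\sup|H|)^{1/2}$. Now use (10). ∎

### 4.2 The optimal feedback

Let $P$ be the stabilizing Riccati solution for the linearization, and let $A_*$ be its closed-loop matrix. Near the origin, the equation
$$x^TQx+\nabla V^Tf-\tfrac14\nabla V^Tgg^T\nabla V=0 \tag{15}$$
has a unique analytic solution $V_f=x^TPx+O(|x|^3)$, and $k_f=-\frac12g^T\nabla V_f$ is the locally optimal feedback [4,5].

There is $\beta>0$ such that $A_*^TP_0+P_0A_*\le-2\beta P_0$ for all symmetric $P_0$ near $P$. Fix such a $P_0$, and put $\mathcal E_\varrho=\{z\in\mathbb C^n:z^*P_0z<\varrho^2\}$. For a power series $V=\sum_{d\ge2}V^{(d)}$, split into homogeneous parts, define
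$$|V|_\varrho=\sum_d\varrho^{d-2}\sup_{\mathcal E_1}|V^{(d)}|,\qquad \|V\|_\varrho=\sum_dd\,\varrho^{d-2}\sup_{\mathcal E_1}|V^{(d)}| .$$
Write $\mathcal L_VW=\nabla W^T(f-\frac12gg^T\nabla V)$.

**Lemma 8.** *Assume (A1).*

*(a) We have $\|V_f-x^TPx\|_\varrho\to0$ as $\varrho\to0$. If $\varrho$ and $\|V-x^TPx\|_\varrho$ are small, then $\mathcal L_V$ is invertible and $\|\mathcal L_V^{-1}h\|_\varrho\le(2/\beta)|h|_\varrho$. These statements are uniform for $P_0$ near $P$.*

*(b) For each $r\in(0,R]$ there is $\varrho>0$ such that $\tilde f\mapsto V_{\tilde f}$ is smooth near $f$, as a map from bounded holomorphic real vector fields on $\mathbb B_r$ vanishing at $0$ to bounded holomorphic functions on $\mathbb B_\varrho$. Its derivative at $f$ in the direction $\phi$ is the unique series $W=O(|x|^2)$ with*
$$\nabla W^T(f+gk_f)=-\nabla V_f^T\phi. \tag{16}$$

*Proof.* Replace $f,g,V$ by $f(\varrho x)/\varrho$, $g(\varrho x)$ and $V(\varrho x)/\varrho^2$. This reduces the norms to $\varrho=1$. Norm $f$ and $g$ by the sum of the suprema of their homogeneous parts on $\mathcal E_1$. As $\varrho\to0$, the rescaled plant tends to its linearization in this norm.

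Cauchy's estimate gives $\sup_{\mathcal E_1}|\nabla V^{(d)}|\le Cd\sup_{\mathcal E_1}|V^{(d)}|$. So the left side of (15) is a continuous polynomial map of $(f,g,V)$, with $V$ normed by $\|\cdot\|_1$ and the value by $|\cdot|_1$.

At the linear plant and $V=x^TPx$, its derivative in $V$ is $W\mapsto\nabla W^TA_*x$. The inverse sends $h^{(d)}$ to $-\int_0^\infty h^{(d)}(e^{A_*t}x)\,dt$. It has norm at most $1/\beta$, because $e^{A_*t}\mathcal E_1\subset e^{-\beta t}\mathcal E_1$.

The implicit function theorem and a Neumann series now give (a) and the smoothness in (b). Differentiating (15) gives (16), which determines $W$ degree by degree because $A_*$ is Hurwitz. ∎

Under any feedback $k$, (15) gives
$$\dot V_f+x^TQx+|k|^2=|k-k_f|^2.$$
Suppose that $k(0)=0$, and that $k$ is holomorphic with $|k-k_f|\le\epsilon$ on a fixed complex ball. Then $|k-k_f|\le C\epsilon|x|$ by the Schwarz lemma. For small $\epsilon$, the feedback $k$ is therefore exponentially stabilizing on a fixed neighborhood of the origin, and there
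$$J\le(1+C\epsilon^2)V_f. \tag{17}$$

### 4.3 Indirect implementation

The first scheme fits the first block row of the Carleman matrix, in the spirit of stable analytic extrapolation [20]. Take $M\ge N^s$. Among the real fields $\hat f=\hat A\psi_N$ with $\sup_{\mathbb B_{2R}}|\hat f|\le2\Lambda$, minimize
$$\max_{i\le M}\Big|\hat x(t_i)-\hat x(0)-\int_0^{t_i}\big(\hat f(\hat x)+g(\hat x)u\big)\,dt\Big|. \tag{18}$$
This is a convex problem. Let $\hat k=-\hat K\psi_N$ be the Taylor polynomial of degree $N$ of $k_{\hat f}$, computed by the recursion of [4].

**Theorem 9.** *Assume (A1) and (A2). There are $C,\theta,\varrho>0$ such that, for large $N$ and small $\delta$,*
$$\sup_{\mathbb B_R}|\hat f-f|+\sup_{\mathbb B_\varrho}|\hat k-k_f|\le C(\delta+2^{-N})^\theta .$$
*The radius $\varrho$ does not depend on the experiment. Moreover, every $\tilde f\in\mathcal F$ whose response to $u$ stays within $\delta$ of $x$ satisfies $\sup_{\mathbb B_\varrho}|k_{\tilde f}-k_f|\le C\delta^\theta$.*

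*Proof.* The Taylor polynomial of $f$ of degree $N$ is within $\Lambda2^{-N}$ of $f$ on $\mathbb B_{2R}$. It is therefore feasible, and gives (18) a value at most $C(\delta+2^{-N})$. Feasible fields are uniformly Lipschitz on $B_{3R/2}$, so the minimizer satisfies
$$\max_i\Big|\int_0^{t_i}(\hat f-f)(x(t))\,dt\Big|\le C(\delta+2^{-N}).$$
Apply (14) to the components of $(\hat f-f)/(3\Lambda)$, with $\mathcal U=\mathbb B_{2R}$ and $\mathcal K=\overline{\mathbb B}_R$. This bounds $\hat f-f$.

Lemma 8(b) transfers the bound to $k_{\hat f}-k_f$ on a fixed ball. On a ball of half that radius, Taylor truncation adds at most $C2^{-N}$. The last assertion follows in the same way from $\int_0^t(\tilde f-f)(x)\,d\tau=O(\delta)$, on letting $M\to\infty$ in (14). ∎

The drift is recovered on all of $\mathbb B_R$, however small a part of it the trajectory visits.

### 4.4 Off-policy implementation

The second scheme never estimates $f$. It is an off-policy iteration of the kind proposed in [1], with a norm constraint and a minimax fit in place of unconstrained least squares.

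**Algorithm 1** (parameters $P_0$, $\varrho$, $c_0$, $N\ge2$ and $M\ge N^s$).

1. Set $V_0=x^TP_0x$ and $i=0$. Let $\mathcal C$ be the set of real polynomials with terms of degrees $2,\dots,N$ and $\|V-V_0\|_\varrho\le c_0$.
2. Set $k_i=-\frac12g^T\nabla V_i$.
3. Choose $V_{i+1}\in\mathcal C$ to minimize
$$\max_{j\le M}\Big|V(\hat x(t_j))-V(\hat x(0))+\int_0^{t_j}\big(\hat x^TQ\hat x+k_i^Tk_i-\nabla V^Tg\,(u-k_i)\big)\,dt\Big|,$$
where $k_i$, $g$ and $\nabla V$ are evaluated at $\hat x(t)$.
4. Increase $i$ and return to step 2, reusing the same record.

**Theorem 10.** *Assume (A1) and (A2). Let $c_0>0$ be sufficiently small. Then let $P_0$ be sufficiently close to $P$, and $\varrho$ sufficiently small. If the trajectory lies in $\mathcal E_{\varrho/2}$, there are $C,\theta>0$ such that, for small $\delta$, all $N\ge2$ and all $i$,*
$$\|V_i-V_f\|_{\varrho/4}\le C\big(4^{-2^i}+(\delta+2^{-N})^\theta\big).$$

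*Proof.* For $V\in\mathcal C$, put $k=-\frac12g^T\nabla V$. Exact policy evaluation gives
$$\mathcal TV=-\mathcal L_V^{-1}(x^TQx+k^Tk).$$
By (15), $\mathcal L_V(\mathcal TV-V_f)=-(k-k_f)^T(k-k_f)$. Lemma 8(a) then gives
$$\|\mathcal TV-V_f\|_b\le C_1\|V-V_f\|_b^2\qquad\text{for }b\in\{\varrho,\varrho/4\}, \tag{19}$$
with $C_1$ independent of the small parameters.

Choose them so that $8C_1c_0\le1$ and $\|V_f-V_0\|_\varrho\le c_0/2$. Every $V\in\mathcal C$ then satisfies $\|V-V_f\|_\varrho\le2c_0$, and (19) gives $\|\mathcal TV-V_0\|_\varrho\le c_0$. Hence the truncation of $\mathcal TV_i$ at degree $N$ belongs to $\mathcal C$.

Up to an error $O(\delta)$ that is uniform on $\mathcal C$ and in $i$, the expression inside the absolute value in step 3 equals $\int_0^{t_j}h_V(x(t))\,dt$, where $h_V=\mathcal L_{V_i}(V-\mathcal TV_i)$. For the truncation of $\mathcal TV_i$, we have $|h_V|\le C2^{-N}$ on $\mathcal E_{\varrho/2}$. The integrals of $h_{V_{i+1}}$ are therefore at most $C(\delta+2^{-N})$.

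The function $h_{V_{i+1}}$ is uniformly bounded on $\mathcal E_\varrho$. By (14), it is at most $C\epsilon$ on $\mathcal E_{\varrho/2}$, where $\epsilon=(\delta+2^{-N})^\theta$. Cauchy's estimates give $|h_{V_{i+1}}|_{\varrho/4}\le C\epsilon$, and Lemma 8(a) gives $\|V_{i+1}-\mathcal TV_i\|_{\varrho/4}\le C\epsilon$.

Put $e_i=C_1\|V_i-V_f\|_{\varrho/4}$. Then $e_i\le\frac14$, and (19) gives $e_{i+1}\le e_i^2+C\epsilon$. Induction yields $e_i\le4^{-2^i}+2C\epsilon$. ∎

Theorem 9 can supply $P_0$. Starting near the origin and taking $T$ short keeps the trajectory in $\mathcal E_{\varrho/2}$. For both schemes, (17) turns a small error into closed-loop stability and near-optimal cost.

## 5 Limits of Conventional Exploration

An input is *piecewise Gevrey of index $\kappa$* if $[0,T]$ splits into finitely many intervals, on each of which it agrees with a Gevrey function of index $\kappa$ on the closed interval. Finite sums of sinusoids and pulse trains have $\kappa=1$. The same is true if they are added to an analytic feedback that is updated finitely many times.

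Part (a) below is a quantitative counterpart of the pluripolarity theorem of [14]. Part (b) shows that the loss affects the optimal feedback itself, whatever basis or algorithm is used.

**Theorem 11.** *Let the input be piecewise Gevrey of index $\kappa$, with $1\le\kappa<n$.*

*(a) For every analytic plant and every trajectory on $[0,T]$, there is $c>0$ such that $\lambda_{N,M}\le\exp(-cN^{n/\kappa})$ for all large $N$ and all $M$.*

*(b) Assume (A1), $g(0)\ne0$ and $\sup_{\mathbb B_{4R}}|f|<\Lambda$. For each small $\varrho>0$ there is $C$ with the following property. For every small $\delta>0$, there is $\tilde f\in\mathcal F$ whose response to the same input and initial state stays within $\delta$ of $x$, and*
$$\sup_{B_\varrho}|k_{\tilde f}-k_f|\ge\exp\big(-C(\log1/\delta)^{\kappa/n}\big). \tag{20}$$

*Proof.* (a) Place $\lfloor cN^n\rfloor$ equally spaced nodes on each piece, with $c$ small enough that there are fewer nodes than monomials. Some unit vector $v$ makes $v^T\psi_N(x(t))$ vanish at all nodes. This polynomial is bounded by $e^{CN}$ on a fixed complex neighborhood of the trajectory. Lemma 6 then bounds it by $\exp(CN-cN^{n/\kappa})$ along the whole trajectory. Since $n/\kappa>1$, the claim follows.

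(b) We construct a linear family of perturbations of $f$ that all move the optimal feedback, and then select one that is almost invisible in the data.

The map $\nabla V_f$ is a local biholomorphism fixing $0$, and $f+gk_f$ vanishes at $0$. Hence $f+gk_f=Z\nabla V_f$, where $Z$ is a real matrix function that is holomorphic and bounded on some $\mathbb B_{2r}$ with $r\le R$. Apply Lemma 8(b) with this $r$, and let $\varrho$ be smaller than the radius it provides.

Assume $g_1(0)\ne0$. For a real polynomial $\Pi$ of degree at most $N$, put
$$W=(g_1(0)^Tx)^2\,\Pi,\qquad \phi=-Z^T\nabla W .$$
Then $\phi(0)=0$ and (16) holds. Suppose that $\Pi$ has a unit coefficient vector. We claim that
$$\sup_{B_\varrho}|g^T\nabla W|\ge e^{-C_1N},\qquad \sup_{\mathbb B_{2r}}|\phi|\le e^{C_1N}. \tag{21}$$

The second bound is immediate. For the first, note that $W$ vanishes on a hyperplane transversal to $g_1$ at $0$. Integrating along the flow of $g_1$ bounds $|W|$ on a fixed smaller ball by $\sup_{B_\varrho}|g_1^T\nabla W|$. On a fixed ball inside it and away from the hyperplane, $\sup|\Pi|\ge e^{-CN}$ by the Bernstein–Walsh bound. This proves (21).

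Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $C_2N$, for a large fixed integer $C_2$. Then
$$\sup_{\mathbb B_r}|\phi-\tilde\phi|\le e^{-2C_1N},\qquad \sup_{\mathbb B_{4R}}|\tilde\phi|\le e^{C_3N}.$$
The map $\Pi\mapsto\tilde\phi$ is linear. As in (a), we can choose $\Pi$ with a unit coefficient vector such that $\tilde\phi(x(t))$ vanishes at $\lfloor cN^n\rfloor$ nodes on each piece. Lemma 6 gives $|\tilde\phi(x(t))|\le\exp(-cN^{n/\kappa})$ on $[0,T]$ for large $N$.

Set $\tilde f=f+\epsilon\tilde\phi$ with $\epsilon=e^{-2(C_1+C_3)N}$. For large $N$ we have $\tilde f\in\mathcal F$. By Grönwall's inequality, the two responses differ by at most $\exp(-cN^{n/\kappa})$. By Lemma 8(b), on $B_\varrho$,
$$k_{\tilde f}-k_f=-\tfrac\epsilon2\,g^T\nabla W+O(\epsilon e^{-2C_1N})+O(\epsilon^2e^{2C_3N}).$$
Both error terms are $O(\epsilon e^{-2C_1N})$. So (21) gives $\sup_{B_\varrho}|k_{\tilde f}-k_f|\ge e^{-CN}$. Taking $N=\lceil(c^{-1}\log1/\delta)^{\kappa/n}\rceil$ proves (20). ∎

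The record $\hat x=x$ is consistent with both plants, so every estimator errs by at least half of (20) on one of them. This exceeds every fixed positive power of $\delta$ as $\delta\to0$, in contrast with Theorem 9.

**Corollary 12.** *Suppose that the state is measured at $M_0$ equally spaced times in $[0,T]$, with independent centered Gaussian errors of fixed positive variance. Under (A1) and (A2), the feedback $k_f$ can be estimated on a fixed ball with error $O(M_0^{-c})$, with probability tending to one. Under the assumptions of Theorem 11(b), every estimator has error at least $\exp(-C(\log M_0)^{\kappa/n})$, with probability at least $\frac12-o(1)$, either for $f$ or for a plant in $\mathcal F$ that tends to $f$.*

*Proof.* Average the measurements over time blocks of length about $M_0^{-1/3}$. Since $x$ is Lipschitz, Gaussian tail bounds give a record with $\delta\le M_0^{-1/4}$, with probability tending to one. Apply Theorem 9 with $N=\lceil\log M_0\rceil$.

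For the lower bound, take $\delta=1/M_0$ in Theorem 11(b). The Kullback–Leibler divergence between the two laws of the data is $O(M_0\delta^2)$, which tends to zero. So no test distinguishes the two plants with probability above $\frac12+o(1)$. ∎

## 6 Results for Two Examples

### 6.1 Case 1: Second-order oscillator

The first example of [1] is
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+\tfrac12x_1^2x_2+x_1x_2+(1+x_1)u .$$
Here $g=(0,1+x_1)^T$, and the first component of $[f,g]$ is $-(1+x_1)$. The rank condition therefore holds whenever $x_1\ne-1$.

Any finite sum of sinusoids gives $\lambda_{N,M}\le e^{-cN^2}$ for large $N$. If $x_1(0)\neq-1$, the signal (3) with $a_j=ae^{-j^{1/3}}$ gives $\lambda_{N,M}\ge e^{-CN}$ almost surely, for example with $M\ge CN^{2.1}$ samples.

### 6.2 Case 2: Tugboat dynamics

Each tugboat in [1] has three position states, three velocity states and three inputs. The input fields span the velocity directions. Their brackets with the drift supply the position directions, because the rotation matrix is invertible. So the rank condition holds everywhere.

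For the full lifting of one boat, the alternating pulses used in [1] give $\lambda_{N,M}\le e^{-cN^6}$ for large $N$. The signal (3) with $s>6$ almost surely restores the order $e^{-CN}$. This is consistent with the simulations in [1], which use $N\le3$ and a few selected monomials.

## 7 Conclusions and Future Work

For analytic input-affine plants that satisfy the strong accessibility rank condition, one short experiment with a plant-independent signal excites every Carleman truncation at the optimal exponential order. Under (A1) and (A2), the locally optimal feedback can then be learned with geometric convergence in $N$ and polynomial dependence on the measurement precision. The critical smoothness of the signal is the order of the plant: Gevrey index above $n$ can achieve this, and index below $n$ cannot.

The results are asymptotic in $N$. We have not estimated the constants $C$ and $1/\theta$, which may be very large for short or weak experiments. The index exactly $n$, plants with process noise, and convergence of the unconstrained least-squares iteration of [1] are not settled here.
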